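# On Replacing Adam by Tuning under Non-uniform Smoothness: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $(L_0,L_1)$-smoothness, Wang et al. (2024) constructed an objective on which gradient descent with momentum is slower than Adam by a factor of order $\kappa=L_1^2\Delta/L_0$, even when its two hyperparameters are tuned after the objective is known. We determine how much tuning such a separation survives. Let $N=L_0\Delta/\varepsilon^2$ be Adam's complexity with exact gradients. We show that: (1) a single objective forces every momentum schedule with $k$ constant phases to take $\tilde\Omega(N\sqrt{\kappa/k})$ steps, although the switching times and all real-valued hyperparameters are chosen in hindsight; (2) the same bound holds for the best member of any search space of $2^k$ methods whose iterates are nonnegative combinations of past descent directions; (3) randomized momentum with occasional resets attains both bounds up to logarithmic factors. Matching Adam therefore takes $\tilde\Theta(\kappa)$ changes of hyperparameters, or $\exp(\tilde\Theta(\kappa))$ candidate configurations.

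## 1. Introduction

A fair comparison between Adam and gradient descent with momentum (GDM) must allow the baseline to be tuned. The first lower bounds for gradient descent under $(L_0,L_1)$-smoothness did not do so, because they chose the objective after the learning rate (Zhang et al., 2020; Crawshaw et al., 2022). Wang et al. (2024) reversed this order. They built one objective on which GDM needs $\tilde\Omega(N\kappa)$ steps for every learning rate and momentum coefficient, and they gave an $O(N)$ bound for scalar Adam.

Practitioners tune much more than two constants. They search over warmup and decay schedules, lower the learning rate after a loss spike, and reset the momentum. With unlimited tuning of this kind the separation must disappear, since scalar Adam is itself GDM with a schedule that depends on the objective. This raises a quantitative question: how much tuning does it take to replace adaptivity?

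**Our contributions.** We answer this question, up to logarithmic factors, for two measures of tuning.

- **Number of phases.** One objective forces $\tilde\Omega(N(1+\sqrt{\kappa/k}))$ steps on all momentum schedules with $k$ constant phases (Theorem 1).
- **Size of the search space.** The same bound holds for the best of any $2^k$ methods with nonnegative coefficients, whatever their schedules or memory (Theorem 2).
- **Matching upper bounds.** A randomized momentum method attains both bounds (Theorem 3). Its deterministic version has exponent $2/3$ in place of $1/2$. In particular, a third constant hyperparameter already reduces the factor $\kappa$ of Wang et al. to $\kappa^{2/3}$.

## 2. Related Works

**Lower bounds under non-uniform smoothness.** Besides the results above, lower bounds are known for AdaGrad variants (Crawshaw & Liu, 2025) and for parameter-agnostic normalized methods (Hübler et al., 2024). Liang & Luo (2026) determine the complexity over all algorithms, which is $\Theta(N)$ in our regime. Under uniform smoothness and noise, Jin et al. (2026) separate Adam from SGD with predetermined schedules through the dependence on the confidence level. We know of no earlier bound that trades the amount of tuning against the number of steps.

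Our objectives contain the gated chain of Carmon et al. (2020). A chain whose Hessian is dominated by its gradient also appears in Liang & Luo (2026). Assigning separate coordinates to defeat different hyperparameters is the idea of Wang et al. (2024).

**Momentum methods.** Methods with predetermined coefficients are called oblivious by Arjevani & Shamir (2016). Our deterministic scheme is quasi-hyperbolic momentum (Ma & Yarats, 2019). Exponential multipliers come from continuized acceleration (Even et al., 2021) and from Zhang & Cutkosky (2024), whose integration-by-parts identity we use. Hermant et al. (2026) analyze the energy of continuized momentum on uniformly smooth nonconvex functions, and Jin et al. (2018) combine an energy function with momentum resets. Our upper bound adapts these ideas to non-uniform smoothness.

## 3. Preliminary

**Notations.** We write
$$\kappa=\frac{L_1^2\Delta}{L_0},\qquad N=\frac{L_0\Delta}{\varepsilon^2},\qquad \Lambda=\log_2(2N),$$
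and assume $\kappa\ge1$ and $0<\varepsilon\le L_0/L_1$. A tilde hides powers of $\Lambda$. All other hidden constants are universal. The $i$-th coordinate of $x$ is $x[i]$.

**Problem and Algorithm.** Methods start at $w_1=0$ and receive $g_t=\nabla f(w_t)$. A run *succeeds within $T$ steps* if $\min_{t\le T}\|g_t\|\le\varepsilon$. The momentum scheme is
$$d_t=\beta_td_{t-1}-\eta_tg_t,\qquad w_{t+1}=w_t-\gamma_tg_t+\xi_td_t,\qquad d_0=0,\tag{1}$$
with $\beta_t,\eta_t,\gamma_t\ge0$. The multipliers are either *unit* ($\xi_t=1$) or *exponential* (i.i.d. with mean one). Unit multipliers give gradient descent, GDM, Nesterov momentum and quasi-hyperbolic momentum. A *$k$-phase schedule* is a sequence $(\beta_t,\eta_t,\gamma_t)$ that changes value at most $k-1$ times.

More generally, a *conic method* is an array $h_{ts}\ge0$, run as
$$w_t=-\sum_{s<t}h_{ts}\,g_s .\tag{2}$$
This class contains (1) with any schedule. It also contains multiple momentum buffers, iterate averaging, extragradient steps, and restarts from checkpoints. A *search space* is a set of conic methods, possibly random, chosen without seeing $f$.

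**Assumption 1.** The objective $f:\mathbb R^d\to\mathbb R$ is differentiable, $f(0)-\inf f\le\Delta$, and
$$\|\nabla f(w')-\nabla f(w)\|\le(L_0+L_1\|\nabla f(w)\|)\,\|w'-w\|\quad\text{whenever }\|w'-w\|\le1/L_1 .$$

We denote this class of objectives, over all dimensions, by $\mathcal F$.

## 4. Separating Adam from tuned momentum

Both lower bounds concern integers $k,T\ge1$ with
$$T\le cN\Big(1+\Lambda^{-3}\sqrt{\kappa/k}\Big),\tag{3}$$
where $c>0$ is a sufficiently small universal constant.

### 4.1 Analysis for piecewise-constant schedules

**A lower bound for hindsight schedules.**

**Theorem 1.** *Assume (3). For unit multipliers, there is an $f\in\mathcal F$ on which no $k$-phase schedule succeeds within $T$ steps. For exponential multipliers, there is an $f\in\mathcal F$ for which the same holds with probability at least $9/10$, even if the schedule depends on the multipliers.*

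*Proof.* See Appendix B.3.

The objective is a chain of about $N$ links with $m$ *traps* attached. When the iterate reaches a trap's link, a side coordinate is released and accelerates down an inverted parabola. After a distance of about $R=\sqrt{\kappa/m}$ it meets a very high wall of logarithmic width. A method that steps over the wall notices nothing, but it lands on a plateau that takes more than $T$ steps to descend. A successful method must therefore query a point inside every wall.

The difficulty is that real hyperparameters can be aimed at a wall exactly. We place $O(\Lambda)$ traps with different walls on the same link. Within one phase, their common trajectory is polynomial in five real numbers. A count of sign patterns shows that it can hit all the walls only by moving slowly, and the method is then slow throughout that phase.

### 4.2 Analysis for arbitrary search spaces

A schedule with few parameters, such as cosine decay, need not have few phases. The next theorem makes no assumption on the form of the schedule.

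**A lower bound for the best of $2^k$ methods.**

**Theorem 2.** *Assume (3). There is a distribution on $\mathcal F$ under which each fixed conic method succeeds within $T$ steps with probability at most $8^{-k}$. Hence, for every search space of at most $2^k$ methods, there is an $f\in\mathcal F$ on which all its members fail, with probability at least $1-4^{-k}$ over the choice of the space.*

*Proof.* See Appendix B.4.

Splitting $\Delta$ among $k$ independent objectives would shorten each chain by a factor of $k$ and give only $N\sqrt\kappa/k^{3/2}$. For the tight bound, all traps must share one chain, through which they interact. We decouple them by fixing the time at which each is first touched.

**Separating Adam and tuned momentum.** Theorem 2 charges only for the selected run, so it applies to any tuning procedure. A formula with $p$ hyperparameters of $b$ bits each has $k=pb$. Precision has to be counted here, since one real number can index any finite family. The theorem also covers adaptive methods whose arrays (2) lie in a fixed set of size $2^k$. For example, clipped momentum with $O(\Lambda)$-bit clipping factors must clip $\tilde\Omega(\kappa)$ times to finish in $\tilde O(N)$ steps.

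## 5. Can tuning reach these lower bounds?

It can, and the schedule can even be computed online.

**An upper bound for tuned momentum.**

**Theorem 3.** *Let $\lambda=1/2$ for exponential multipliers and $\lambda=2/3$ for unit multipliers. Let $k\ge1$. For every $f\in\mathcal F$, the guarantee $\frac1T\sum_{t\le T}\|g_t\|\le\varepsilon$ is attained by*

*(i) a $k$-phase schedule, with $T=O\big(N(1+(\kappa/k)^\lambda)\big)$;*

*(ii) a member of a search space of size at most $2^k$, with $T=O\big(N(1+(\kappa\Lambda/k)^\lambda)\big)$.*

*The search space depends only on $k,L_0,L_1,\Delta,\varepsilon$ and the multipliers. For exponential multipliers, each statement holds with probability at least $9/10$.*

*Proof.* See Appendix C.

The method uses hyperparameters that would suit an initial gap of $\Delta/k$. It resets the momentum when the gradient or the kinetic energy becomes too large for them. Each reset dissipates $\Omega(\Delta/k)$ energy, so there are $O(k)$ resets.

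Together, the three theorems give the complexity
$$\tilde\Theta\Big(N\big(1+\sqrt{\kappa/k}\big)\Big)$$
for $k$ phases with exponential multipliers, and for search spaces of size $2^k$. For either type of multiplier, reaching $\tilde O(N)$ takes $\tilde\Theta(\kappa)$ phases.

**Remark 1 (On the limitations).** For unit multipliers, the exponent of $\kappa/k$ is located only in $[1/2,2/3]$. For GDM alone with constant hyperparameters, the bound of Wang et al. is stronger than Theorem 1. Theorem 3(i) with $k=1$ shows that their exponent does not extend to scheme (1). Our results concern exact gradients, high dimension and nonnegative scalar coefficients. Signed coefficients remain open.

## 6. Conclusion

Adam's advantage under non-uniform smoothness survives far more tuning than two constants. With $k$ phases or $k$ bits chosen in hindsight, the optimal remaining slowdown is $1+\sqrt{\kappa/k}$, up to logarithmic factors. Monitoring the gradient and momentum norms online achieves the same trade-off.

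## A. Auxiliary Lemmas

Replacing $f$ by $(L_1^2/L_0)f(\cdot/L_1)$ rescales all step sizes by a common factor and preserves $\kappa$ and $N$. We therefore assume $L_0=L_1=1$, $\Delta=\kappa$ and $\varepsilon\le1$.

**Lemma 1.** *Let $f\in\mathcal F$.*

*(a) If $\|w'-w\|\le1$, then $|f(w')-f(w)-\langle\nabla f(w),w'-w\rangle|\le\frac12(1+\|\nabla f(w)\|)\|w'-w\|^2$.*

*(b) For all $w,w'$, we have $1+\|\nabla f(w')\|\le e^{\|w'-w\|}(1+\|\nabla f(w)\|)$.*

*(c) The map $\nabla f/(1+\|\nabla f\|)$ is 1-Lipschitz.*

*Proof.* For (a), integrate Assumption 1. Along a unit-speed segment, $\nabla f$ is absolutely continuous with speed at most $1+\|\nabla f\|$. This gives (b) by Grönwall's inequality. It also gives (c), because the Jacobian of $g\mapsto g/(1+\|g\|)$ has norm at most $1/(1+\|g\|)$. ∎

Call a $C^2$ function $F$ *$A$-regular* if $\|\nabla^2F\|\le A(1+\|\nabla F\|)$ everywhere.

**Lemma 2.** *If $F$ is $A$-regular and $F(0)-\inf F\le\kappa/(2A)$, then $f=2AF(\cdot/2A)$ belongs to $\mathcal F$.*

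*Proof.* We have $\|\nabla^2f\|\le\frac12(1+\|\nabla f\|)$. By Grönwall's inequality, $1+\|\nabla f\|$ grows by a factor of at most $e^{1/2}<2$ over unit distance. Integrating the Hessian gives Assumption 1. ∎

This rescaling preserves gradient norms and our classes of methods. It therefore suffices to construct $O(1)$-regular objectives.

Fix three smooth nondecreasing functions:

- $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'\le2$;
- $\psi$, with $0\le\psi\le4$ and $\psi'\le1$, where $\psi'=1$ on $[0,2]$ and $\psi'=0$ outside $[-1,3]$;
- $\Phi=3+\arctan$, which satisfies $|\Phi''|\le\Phi'\le1\le\Phi\le5$, and $\Phi'\ge1/5$ on $[0,2]$.

**Lemma 3.** *Let $B\ge3$ and $W=2\ln B+2$. There is a smooth nondecreasing $\rho$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[W,\infty)$, such that*
$$\rho'\le1,\qquad \rho'\le\min(\rho,1-\rho)+O(1/B),\qquad|\rho''|\le\rho'+O(1/B).$$

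*Proof.* Let $\varsigma(v)=1/(1+e^{W/2-v})$ and $\rho(v)=\chi(v)\varsigma(v)+\chi(v-W+1)(1-\varsigma(v))$. On $[1,W-1]$ we have $\rho=\varsigma$, where $\varsigma'=\varsigma(1-\varsigma)$ and $|\varsigma''|\le\varsigma'$. On $[0,1]$ we have $\rho=\chi\varsigma$ and $\varsigma\le1/B$, so $0\le\rho'\le3/B$ and $\rho''=O(1/B)$. The interval $[W-1,W]$ is treated in the same way, using $1-\rho$. ∎

**Proposition 1** (Warren, 1968; in this form, Goldberg & Jerrum, 1995). *A list of $s\ge v$ real polynomials of degree at most $\delta$ in $v$ variables takes at most $(8e\delta s/v)^v$ sign vectors in $\{-,0,+\}^s$.*

## B. Proofs for Section 4

### B.1 The objective

Let $m=80k\lceil\Lambda\rceil$ for Theorem 1 and $m=k$ for Theorem 2. For a small universal $c_0\le1$, put
$$n=\lfloor c_0N\rfloor,\qquad R=\sqrt{c_0\kappa/m},\qquad\ell=1200\,\varepsilon .$$

**The chain.** With the convention $x[0]=2\ell$, define on $\mathbb R^n$
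$$\Gamma(x)=2\varepsilon\ell\sum_{i=1}^n\chi\big(x[i-1]/\ell-1\big)\,\psi\big(x[i]/\ell\big).$$
Its Hessian is tridiagonal with $O(1)$ entries, and $0\le\Gamma=O(c_0\kappa)$. Each $\partial_i\Gamma$ lies in $[0,18\varepsilon]$ and vanishes unless $x[i-1]>\ell$ or $x[i]>\ell$. Considering the first $i\ge1$ with $x[i]\le2\ell$ shows that
$$x\ge0\ \text{ and }\ x[n]\le2\ell\quad\Longrightarrow\quad\max_i\partial_i\Gamma(x)\ge2\varepsilon.\tag{4}$$

On $-\Gamma$, every conic method has $x_t\ge0$ and $x_t[i]=0$ for $i\ge t$. This proves both theorems when $T\le n$.

Assume now that $T>n$. Taking $c$ small in (3) ensures
$$R\ge C_1\Lambda^2,\qquad T\le\frac{nR}{C_1\Lambda^2},\tag{5}$$
where the constant $C_1$ is as large as we wish. Since $mR^2=\varepsilon^2c_0N\le2n\varepsilon^2$, it follows that $n$ is large, $m\le n$, $R^2\le2n$, $T\le n^2$ and $\varepsilon\ge n^{-1/2}$. Set
$$\mu=\ell/n^2,\qquad\tau=n^{-4},\qquad a=n^3,\qquad B=n^{23},$$
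and take $\rho$ and $W=O(\Lambda)$ from Lemma 3. Let $H=\lfloor R/(3W)\rfloor$ and $K=\lceil\log_2(4R/\tau)\rceil+2=O(\Lambda)$. The *cells* are the $H$ disjoint intervals $(\theta,\theta+3W)\subset[R,2R]$, for $\theta\in\Theta=\{R+3Wi:0\le i<H\}$.

**A trap.** A trap has coordinates $(z,y)\in\mathbb R\times\mathbb R^T$ and parameters
$$1\le j\le n-K,\qquad\zeta\in[\ell/4,\ell/2],\qquad\theta\in\Theta,\qquad r\in[a/4,a/2].$$
It is released by the term
$$S(x,z)=\tau^2\chi\big((x[j]-\zeta)/\mu\big)\,\psi(z/\tau).$$
Without its wall, its potential is $G(z,y)=\int_0^z\phi+P(z,y)$, where
$$\phi(z)=z\,\chi(z/\tau-1)\big(1-\chi(z/R-4)\big),$$
$$P(z,y)=a^2\rho(z-3R)\,\Phi(y[1]/a)+n^{20}\sum_{i=2}^T\rho(y[i-1]-a)\,\Phi(y[i]/a).$$
Thus $\phi(z)=0$ for $z\le\tau$, and $\phi(z)=z$ on $[2\tau,4R]$. Also $0\le\phi\le5R$, $\phi'=O(1)$ and $0\le P\le B$.

To insert the wall, define
$$\nu(z)=1-\rho(z-\theta)+\rho(z-\theta-2W),\qquad J(z)=\int_z^\infty\phi\,(1-\nu),$$
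$$\Xi(y)=1-\chi\Big(\frac{\|y\|-r-W}{n}\Big),\qquad\Pi(z,y)=B\Big[1-\big(1-\rho(z-\theta-W)\big)\big(1-\rho(\|y\|-r)\big)\Big],$$
and put $\tilde G=G+\Xi J-\Pi$. The term $\Pi$ is the wall. The term $\Xi J$ flattens the slope beneath it.

The difference $\tilde G-G$ is constant on each of the sets $\{z\ge\theta+3W\}$, $\{\|y\|\ge r+2n\}$ and $\{z\le\theta,\ \|y\|\le r\}$. Hence $\nabla\tilde G=\nabla G$ outside
$$\mathcal W=\{\theta<z<\theta+3W,\ \|y\|\le r\}\ \cup\ \{z<\theta+3W,\ r<\|y\|<r+2n\}.$$

The objective consists of the chain and $m$ traps, each with its own coordinates and parameters:
$$F=-\Gamma(x)-\sum_{\iota=1}^m\big(S_\iota+\tilde G_\iota\big).$$

**Lemma 4.** *For all trap parameters, $F$ is $O(1)$-regular and $F(0)-\inf F=O(c_0\kappa)$. Lemma 2 therefore applies when $c_0$ is small.*

*Proof.* Let $\Omega=\{z<\theta+2W,\ \|y\|<r+W\}$. We have $P=0$ on $\Omega$ and $\Pi=B$ outside $\Omega$. So $P-\Pi\le0$ everywhere, with equality at the origin. Moreover $0\le J\le2R^2$ and $0\le\int_0^z\phi\le13R^2$. Thus $\tilde G(0)\ge0$ and $\tilde G\le15R^2$. Since $0\le S\le4\tau^2$ and $mR^2=c_0\kappa$, the gap bound follows.

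Because $\tau/\mu\le n^{-3/2}$ and $m\le n$, the sum $\sum_\iota S_\iota$ has $O(1)$ gradient and Hessian. The remaining terms of $F$ use disjoint coordinates. It suffices to prove that $\tilde G$ is $O(1)$-regular. Write $\tilde G=Q+P-\Pi$, where $Q=\int_0^z\phi+\Xi J$.

*The term $Q$.* We have $\partial_zQ=\phi\,(1-\Xi+\Xi\nu)\ge0$. Lemma 3 gives $|\nu'|\le\nu+O(1/B)$, so $|\partial_z^2Q|\le\partial_zQ+O(1)$. All first and second derivatives involving $y$ are $O(1)$, because $J$ and $J'$ are $O(n)$ while $\nabla\Xi$ and $\nabla^2\Xi$ are $O(1/n)$.

*The term $P$.* Each summand has nonnegative first derivatives, so these are at most $\|\nabla P\|$. By Lemma 3 and the properties of $\Phi$, each of its second derivatives is bounded in absolute value by one of its first derivatives plus $O(1)$. The Hessian is tridiagonal, so $\|\nabla^2P\|=O(1+\|\nabla P\|)$.

*The term $\Pi$.* Write $\rho_1,\rho_2$ for its two ramps. Then $\partial_z\Pi=B\rho_1'(1-\rho_2)$ and $\|\nabla_y\Pi\|=B(1-\rho_1)\rho_2'$. The three Hessian blocks have norms at most
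$$B|\rho_1''|(1-\rho_2),\qquad B\rho_1'\rho_2',\qquad B(1-\rho_1)\max\{|\rho_2''|,\ \rho_2'/r\}.$$
Each is at most $\|\nabla\Pi\|+O(1)$ by Lemma 3.

*No cancellation.* The vectors $(\partial_zQ,0)$, $\nabla P$ and $-\nabla\Pi$ have pairwise nonnegative inner products. Indeed, the first two have nonnegative entries. If $\partial_z\Pi\ne0$, then $\nu=0$ and $\Xi=1$, so $\partial_zQ=0$. Finally, $\nabla\Pi$ vanishes outside $\Omega$, while $\nabla P$ vanishes on $\Omega$. Each of the three vectors therefore has norm at most $\|\nabla\tilde G\|+O(1)$, which completes the proof. ∎

### B.2 Trajectories

Fix a conic method $h$. A *force* is a coordinate of the negative gradient. The *weight* at time $t$ of a set of earlier times is the sum of $h_{ts}$ over that set.

The terms $S_\iota$ exert nonnegative forces on $x$, totalling at most $8m\tau^2/\mu\le\varepsilon$. Whatever the traps do, the following therefore holds:

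> **(H)** The force on $x[i]$ lies in $[0,20\varepsilon]$. It vanishes unless $x[i-1]>\ell$ or $x[i]>\ell/4$.

Call a path $(x_t)$ *admissible* if it is generated through (2) by forces satisfying (H). Since $\ell/4=15\cdot20\varepsilon$, on any such path
$$x_t[i]>\ell/4\quad\Longrightarrow\quad\text{the times with positive force on }x[i]\text{ have weight}>15\text{ at }t.\tag{6}$$

Given an admissible path, define a trap's *free run* by
$$(z_t,y_t)=\sum_{s<t}h_{ts}\nabla_{z,y}(S+G)(x_s,z_s,y_s).$$
It does not depend on $\theta$ or $r$. All its forces and coordinates are nonnegative. Induction gives $y_t[i]=0$ for $i\ge t$. Call time $t$ *escaped* if $\max_iy_t[i]\ge2a$.

**Lemma 5.** *Let $\omega=n^{-13}$. For $t\le T$, the free run has the following properties.*

*(a) At an escaped time, some force on $y$ is at least $n^{20}/(5a)$. If $s$ is escaped and $h_{ts}\ge\omega$, then $t$ is escaped.*

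*(b) If $x_t[i]>\ell/4$ for some $i\ge j+K$, then $t$ is escaped.*

*(c) There is a set $\mathcal J_t$ of at most $K$ indices, determined by $h$ and $x_1,\dots,x_t$, such that $j\in\mathcal J_t$ whenever $z_t>\tau$ and $t$ is not escaped.*

*Proof.* (a) Let $i$ be the largest index with $y_s[i]\ge2a$. Then $i<T$, and the force on $y[i+1]$ is at least $n^{20}/(5a)$. Multiplying by $\omega$ gives at least $2a$.

(b) We prove the following by induction on $t$, for all $i\ge1$: if $x_t[j+i]>\ell/4$, then $t$ is escaped or $z_t\ge2^i\tau$.

Consider the times $s<t$ with positive force on $x[j+i]$. By (H) and the induction hypothesis, each such $s$ is escaped, or has $z_s\ge\max(2,2^{i-1})\tau$, or has $i=1$ and $x_s[j]>\ell$. Split these times into three classes.

1. The escaped times. If their weight is at least $1$, one of them has $h_{ts}\ge1/T\ge\omega$, so $t$ is escaped.
2. The other times with $z_s>4R$. Their force on $y[1]$ is at least $a/5$. If their weight is at least $10$, then $t$ is escaped.
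3. The remaining times. Their force on $z$ is at least $2^{i-1}\tau$. This force comes from $\phi$ if $z_s\ge2\tau$, and from $S$ otherwise. If their weight is at least $2$, then $z_t\ge2^i\tau$.

By (6), one of the three weight conditions holds, which completes the induction. If $i\ge K$, then $2^{i-1}\tau>4R$, so the third class is empty and $t$ is escaped.

(c) Call $s$ a parent of $t$ if $h_{ts}\ge\omega$. The ancestors of $t$ are $t$ itself, its parents, their parents, and so on. Let $i_t$ be the largest index such that $x_s[i_t]>\ell/4$ for some ancestor $s$.

The force on $z$ is at most $6a^2$, and it vanishes unless $z>\tau$ or $x[j]>\ell/4$. Since $6a^2T\omega\le\tau$, a time with $z_t>\tau$ has a parent with positive force on $z$. Iterating gives an ancestor with $x_s[j]>\ell/4$, so $i_t\ge j$. If $t$ is not escaped, then (a) and (b) give $i_t<j+K$. Take $\mathcal J_t=\{i_t-K+1,\dots,i_t\}$. ∎

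**Lemma 6.** *Suppose a run on $F$ succeeds at time $t\le T$. Then $x_t[n]>2\ell$, and the free run of every trap along the actual path enters its set $\mathcal W$ by time $t$.*

*Proof.* The first claim follows from (4), since the terms $S_\iota$ only add to the forces on $x$. If a free run avoids $\mathcal W$ through time $t$, then the trap's actual coordinates and forces agree with the free ones through time $t$. By Lemma 5(b), time $t$ is escaped. Lemma 5(a) then gives $\|\nabla F(w_t)\|>1\ge\varepsilon$, a contradiction. ∎

### B.3 Proof of Theorem 1

Let $n_0=\lfloor n/(2k)\rfloor$, $m_0=40\lceil\Lambda\rceil$ and $u=\lfloor H/5\rfloor$. By (5), $n_0\ge2K$, and $u$ is at least a large multiple of $\Lambda$.

Draw $\theta_1,\dots,\theta_{m_0}$ independently and uniformly from $\Theta$. At each link $j_b=(b-1)n_0+1$, for $1\le b\le2k$, place $m_0$ traps with these values of $\theta$. All traps have $\zeta=\ell/4$ and $r=a/4$. Traps on the same link have the same free run.

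**Two good events.** The first event is that any $u$ consecutive multipliers, starting at a time at most $T$, have sum in $[u/2,2u]$. It is certain for unit multipliers. For exponential multipliers, Chernoff's bound shows that it fails with probability at most $2Te^{-u/6}\le1/n$.

For the second event, fix the multipliers and consider the recursion
$$d_t=\beta d_{t-1}+\eta z_t,\qquad z_{t+1}=(1+\gamma)z_t+\xi_td_t\tag{7}$$
on a time interval $[t_0,t_1]\subset[1,T]$. Each $z_t$ is a polynomial of degree at most $T$ in the five variables $(z_{t_0},d_{t_0-1},\beta,\eta,\gamma)$. The set of visited cells is determined by $t_0$, $t_1$ and the signs of at most $T(H+1)$ such polynomials, namely the differences between the $z_t$ and the cell endpoints. By Proposition 1, there are at most $T^2(5n^5)^5\le n^{34}$ possible visited sets.

The second event is that no such set of size at most $H/2$ contains all $m_0$ chosen cells. It fails with probability at most $n^{34}2^{-m_0}\le1/n$.

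By averaging, we can fix the $\theta_i$ so that both events hold with probability at least $9/10$ over exponential multipliers. For unit multipliers, we can fix them so that both events hold. Assume both events, and suppose that some $k$-phase schedule succeeds.

**A phase must cross the cells slowly.** Scheme (1) has
$$h_{ts}=\gamma_s+\eta_s\sum_{v=s}^{t-1}\xi_v\prod_{i=s+1}^v\beta_i,$$
which is nondecreasing in $t$. Hence $x_t$ and all free runs are coordinatewise nondecreasing.

Let $\sigma_i$ be the first time at which $x_t[i]>\ell/4$. Lemma 6 and (H) give $\sigma_1<\dots<\sigma_n\le T$. The $2k$ intervals $I_b=[\sigma_{j_b},\sigma_{j_b+n_0-1}]$ are disjoint, so the hyperparameters are constant on at least $k$ of them. Fix one such interval, with hyperparameters $(\beta,\eta,\gamma)$, and consider the free run at link $j_b$.

This run has $z_t=0$ until time $\sigma_{j_b}$. Also, $y_t\ne0$ implies $z_t>3R$. By Lemma 5(b), $z_t>3R$ at time $\sigma_{j_b+K}\in I_b$. The times with $z_t\in[R,2R]$ therefore form an interval $[t_0,t_1]\subset I_b$. On this interval the force on $z$ equals $z_t$, so (7) holds.

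The run never enters the second part of $\mathcal W$. By Lemma 6, it must visit all $m_0$ chosen cells. The second good event then gives $t_1-t_0+1>H/2$, and hence $t_1-t_0\ge2u$.

**It then crosses every link slowly.** For $v$ consecutive steps inside $I_b$, define
$$M(t,v)=\sum_{s=t}^{t+v-1}h_{t+v,s}=\gamma v+\eta\sum_{i=1}^v\xi_{t+i-1}\,c_i,\qquad c_i=1+\beta+\dots+\beta^{i-1}.$$
During the $2u$ steps from $t_0$, the force on $z$ is at least $R$, while $z$ increases by at most $R$. Using the first good event and the monotonicity of $c_i$, we obtain
$$1\ge M(t_0,2u)\ge2\gamma u+\eta c_uu/2 .$$
Every window of $v\le u$ steps in $I_b$ therefore has $M(t,v)\le\gamma u+2\eta c_uu\le4$.

There is no force on $x[i+1]$ before time $\sigma_i$. Thus (6) gives $M(\sigma_i,\sigma_{i+1}-\sigma_i)>15$. It follows that $\sigma_{i+1}-\sigma_i>u$ for each of the $n_0-1$ consecutive pairs in $I_b$. Summing over $k$ intervals,
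$$T\ge k(n_0-1)u=\Omega(nR/\Lambda),$$
which contradicts (5). ∎

### B.4 Proof of Theorem 2

Draw the parameters of the $m=k$ traps independently. Take $j$ uniform on $\{1,\dots,\lfloor n/2\rfloor\}$, and take $\zeta,\theta,r$ independent and uniform on their ranges. Fix $h$. Along an admissible path, say that a trap is *touched at time $t$* if $x_t[j]\in(\zeta,\zeta+\mu)$ or its free run lies in $\mathcal W$ at time $t$.

**One trap at one time.** Fix an admissible path up to time $t$. We bound the three ways in which a random trap can be touched.

- The condition on $x_t[j]$ has probability at most $4\mu/\ell=4/n^2$.
- The second part of $\mathcal W$ has probability at most $8n/a=8/n^2$, by the randomness of $r$.
- In the first part of $\mathcal W$, we have $z_t>\tau$ and $t$ is not escaped. This requires $j\in\mathcal J_t$, and it requires the chosen cell to contain $z_t$. The free run is independent of $\theta$, so the probability is at most $K/(\lfloor n/2\rfloor H)$.

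The total is at most some $\pi_0=O(\Lambda^2/(nR))$. By (5), $T\pi_0\le1/8$.

**All traps.** By Lemma 6, a successful run touches every trap. Fix $(t_1,\dots,t_k)\in\{1,\dots,T\}^k$. We bound the probability that, for every $\iota$, trap $\iota$ is first touched at time $t_\iota$.

Define a *virtual run* in the same way as the actual run, except that the force of $S_\iota$ on $x$ is deleted at all times $s<t_\iota$. Its path is admissible. By induction on time, its point $x_t$ depends only on the parameters of traps with $t_\iota<t$.

An untouched trap exerts no force on $x$. So if the first-touch times are $t_1,\dots,t_k$, the actual and virtual runs coincide. In that case each event
$$A_\iota=\{\text{trap }\iota\text{ is touched at time }t_\iota\text{ along the virtual path}\}$$
occurs.

Reveal the traps in nondecreasing order of $t_\iota$. The virtual path up to time $t_\iota$ is determined before trap $\iota$ is revealed. Thus $A_\iota$ is determined once that trap is revealed, and its conditional probability is at most $\pi_0$. Hence $\Pr(\bigcap_\iota A_\iota)\le\pi_0^k$. Summing over the $T^k$ vectors of times gives
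$$\Pr(h\text{ succeeds within }T\text{ steps})\le(T\pi_0)^k\le8^{-k}.$$
A union bound over the search space, followed by averaging over the objective, proves the last assertion. ∎

## C. Proof for Section 5

**The algorithm.** Assume $\inf f=0$. For an integer reset budget $k'\ge0$, put
$$E=\max\Big\{1,\frac{481\kappa}{k'+1}\Big\},\qquad\gamma=\frac1{4E},\qquad\alpha=\frac1{32E^\lambda},\qquad\beta=1-\alpha .$$
Note that $\alpha^2\le\gamma\le8\alpha$. At time $t$, compute $p_t=d_{t-1}-\alpha^2g_t$ and proceed according to the table. The last column is used only in the analysis.

| Step | Condition | $d_t$ | $\gamma_t$ | $D_t$ |
|---|---|---|---|---|
| ordinary | $\lVert g_t\rVert\le E$, $\lVert p_t\rVert\le\alpha\sqrt E$ | $\beta p_t$ | $\gamma$ | $\frac\gamma4\lVert g_t\rVert^2+\frac1{2\alpha}\lVert p_t\rVert^2$ |
| reset | $\lVert g_t\rVert\le E$, $\lVert p_t\rVert>\alpha\sqrt E$ | $0$ | $\gamma$ | $\frac\gamma4\lVert g_t\rVert^2+\frac E2$ |
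| reset | $\lVert g_t\rVert>E$ | $0$ | largest power of two at most $\frac1{2+2\lVert g_t\rVert}$ | $\frac1{16}\lVert g_t\rVert$ |

Set $v_t=w_t-\gamma_tg_t$ and $w_{t+1}=v_t+\xi_td_t$. This is scheme (1), with hyperparameters $(\beta,\beta\alpha^2,\gamma)$ at ordinary steps and $(0,0,\gamma_t)$ at resets. We always have $\|d_t\|\le\alpha\sqrt E\le1/32$.

**Energy dissipation.** With $v_0=w_1$, define
$$V_t=f(v_t)+\frac{\|d_t\|^2}{2\alpha^2},\qquad U_t=f(w_t)-\langle g_t,d_{t-1}\rangle+\frac{\|d_{t-1}\|^2}{2\alpha^2}.$$
We claim that
$$V_t\le U_t-D_t.\tag{8}$$
Since $\gamma_t(1+\|g_t\|)\le1/2$, Lemma 1(a) gives $f(v_t)\le f(w_t)-\frac34\gamma_t\|g_t\|^2$. In the first two rows, expanding $\|p_t\|^2$ yields
$$U_t-V_t\ge\frac\gamma4\|g_t\|^2+\frac{\|p_t\|^2-\|d_t\|^2}{2\alpha^2}\ge D_t,$$
where we used $1-\beta^2\ge\alpha$. In the third row, $\gamma_t\ge1/(8\|g_t\|)$. Hence $V_t\le f(w_t)-\frac3{32}\|g_t\|$, while $U_t\ge f(w_t)-\frac1{32}\|g_t\|$. This proves (8).

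Let $Z=\sum_{t\ge1}(1+\xi_t^2)D_t$. We show that $Z\le30\kappa$, with probability at least $9/10$ in the random case.

*Exponential multipliers.* Condition on the past and put $\varphi(s)=f(v_t+sd_t)$. By Lemma 1(b), $\varphi$ and $\varphi'$ grow at most like $e^{s/32}$. Integration by parts gives $\mathbb E[\varphi(\xi_t)-\varphi'(\xi_t)]=\varphi(0)$. So $U_{t+1}$ has conditional mean $V_t$. Since $U_1\le\kappa$ and $V_t\ge0$, (8) gives $\mathbb E\sum_tD_t\le\kappa$. The multiplier $\xi_t$ is independent of $D_t$, so $\mathbb EZ\le3\kappa$. Now apply Markov's inequality.

*Unit multipliers.* Lemma 1(a), applied at $w_t$, gives
$$U_t-V_{t-1}\le\tfrac12(1+\|g_t\|)\|d_{t-1}\|^2 .$$
If $\|g_t\|>E$, the right side is at most $\|g_t\|/1024\le D_t/2$. Otherwise, Young's inequality and $\alpha^3E^2=32^{-3}$ bound it by
$$\frac\gamma8\|g_t\|^2+\Big(\frac12+2\alpha^2E^2\Big)\|d_{t-1}\|^2\le\frac{D_t}2+\frac{\|d_{t-1}\|^2}{8\alpha}\le\frac{D_t}2+\frac{D_{t-1}}4,$$
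where $D_0=0$. Combining this with (8) and summing gives $\sum_tD_t\le4\kappa$. Thus $Z\le8\kappa$.

Assume from now on that $Z\le30\kappa$. Every reset has $D_t\ge\max(E,\|g_t\|)/16$. There are therefore at most $480\kappa/E<k'+1$ resets, and $\|g_t\|\le480\kappa$ at each of them.

**Bounding the gradients.** Let $q_t=g_t/(1+\|g_t\|)$ and $e_t=\langle q_t,g_t\rangle\ge\|q_t\|^2$. At ordinary steps, $\alpha^2g_t=d_{t-1}-p_t$. Summation by parts over $t\le T$ gives
$$\alpha^2\sum_{\rm ordinary}e_t=\sum_{\rm ordinary}\langle\beta q_{t+1}-q_t,p_t\rangle-\sum_{\rm resets}\langle q_t,d_{t-1}\rangle-\langle q_{T+1},d_T\rangle .$$
The last two terms total at most $\alpha\sqrt E\,(480\kappa/E+1)=O(\alpha\kappa)$. For an ordinary step, Lemma 1(c) and Young's inequality give
$$\begin{aligned}\langle\beta q_{t+1}-q_t,p_t\rangle&\le\|w_{t+1}-w_t\|\,\|p_t\|+\alpha\|q_t\|\,\|p_t\|\\&\le\gamma^2\|g_t\|^2+(1+\xi_t^2)\|p_t\|^2+\tfrac{\alpha^2}2e_t\\&\le32\alpha(1+\xi_t^2)D_t+\tfrac{\alpha^2}2e_t .\end{aligned}$$
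At resets, $e_t\le\|g_t\|\le16D_t$. Altogether,
$$\sum_{t\le T}\frac{\|g_t\|^2}{1+\|g_t\|}=O(\kappa/\alpha)=O(\kappa E^\lambda).$$
The function $s\mapsto s^2/(1+s)$ is convex and increasing on $[0,\infty)$, and its value at $\varepsilon$ is at least $\varepsilon^2/2$. By Jensen's inequality, the average gradient norm is at most $\varepsilon$ for $T=\lceil CNE^\lambda\rceil$, where $C$ is universal.

**Counting phases and candidates.** A run with at most $k'$ resets has at most $2k'+1$ phases. Taking $k'=\lfloor(k-1)/2\rfloor$ proves (i).

For (ii), note that $T=O(N^2)$ and that each reset uses one of $O(\Lambda)$ step sizes. The schedules with at most $k'$ such resets number at most $(1+O(T\Lambda))^{k'}\le2^{C'\Lambda k'}$, for a universal $C'$. Take these schedules as the search space, with $k'=\lfloor k/(C'\Lambda)\rfloor$. It has at most $2^k$ members and, when $Z\le30\kappa$, contains the run analyzed above. Since $k'+1\ge k/(C'\Lambda)$, this proves (ii). ∎
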